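# Player Drift in Multiplayer Federated Learning: The Price of a Second Local Step

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Federated Learning, each player improves its own action by local gradient steps while the other actions stay frozen. Consider the basic algorithm, PEARL-SGD, on a cocoercive game with condition number $\kappa$. Its known guarantee is $O(\kappa\log\frac1\varepsilon)$ communication rounds with one local step, but only $O(\kappa^{3/2}\log\frac1\varepsilon)$ with two or more. We show that this slowdown is real. It occurs with exact gradients, in a single smooth two-player game, under adaptive step-size schedules, and for the proximal variant of the algorithm. We prove matching upper and lower bounds in terms of how much each player's curvature varies. The slowdown disappears in quadratic, zero-sum and potential games, and a server that amplifies the local updates removes it in general. With stochastic gradients, our analysis lowers the number of rounds needed for an $\tilde O(1/T)$ error from order $\sqrt T$ to order $\log T$.

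## 1 Introduction

Multiplayer Federated Learning (MpFL), introduced by Yoon, Choudhury and Loizou [1], treats clients as players who seek a Nash equilibrium through a server. In their algorithm, PEARL-SGD, every player takes $\tau$ local steps of size $\gamma$ between synchronizations. To control the resulting *player drift*, they require

$$\gamma\le\frac1{\ell\tau+2(\tau-1)L\sqrt\kappa}.\tag{1}$$

Here $L$ bounds each player's smoothness in its own action, $\ell$ is the star-cocoercivity constant, $\mu$ is the quasi-strong monotonicity constant, and $\kappa=\ell/\mu$.

Condition (1) jumps between $\tau=1$ and $\tau=2$. Up to logarithms, the guaranteed number of rounds goes from $\kappa$ to $(1+q)\kappa$, where $q=L/\sqrt{\ell\mu}$. For $L=\ell$ this is $\kappa^{3/2}$. Appendix F of [1] points out the extra factor and describes games with $q\le1$, where it is harmless. The same restriction appears in the recent extension [2].

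One might expect the jump to be an artifact of the proof. Exact local steps leave the equilibrium fixed, and each of them lowers the player's loss. This raises our question: *can a second local step make the players polynomially slower, and if so, which games are responsible?*

### 1.1 Main contributions

- **A lower bound for local steps.** One game on $\mathbb R^2\times\mathbb R^2$ forces $\Omega(\kappa^{3/2}\log\frac1\varepsilon)$ rounds for every $\tau\ge2$ (Theorem 3.4). Condition (1) is therefore tight up to a constant for $L\le\ell$. The bound also covers PEARL-Prox [3].
- **The cause and a remedy.** The relevant parameter is the *variation* $\delta\le L$ of the players' curvature. With server step-size $\alpha\ge1$, the round complexity is $\Theta\big((\kappa+\frac{\delta\sqrt\kappa}{\alpha\mu})\log\frac1\varepsilon\big)$ (Corollary 3.5).
- **Games that pay no price.** Zero-sum and potential games need only $\tilde O(\kappa)$ rounds (Theorem 3.6), although our hard game is the sum of one of each.
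- **Stochastic guarantees.** Under the assumptions of [1], unmodified PEARL-SGD reaches error $\tilde O(1/T)$ in $O(\log T)$ rounds, where $T$ counts local steps (Corollary 3.8).

**Table 1.** Rounds for strongly monotone, cocoercive games with exact gradients. Logarithms are omitted, and $\alpha=1$ unless shown.

| Setting | Bound from [1] | This paper |
|---|---|---|
| $\tau=1$ | $O(\kappa)$ | $\Theta(\kappa)$ |
| $\tau\ge2$ | $O(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
| $\tau\ge2$, variation $\delta$, server step $\alpha$ | $O((1+q)\kappa)$ for $\alpha=1$ | $\Theta\big(\kappa+\frac{\delta\sqrt\kappa}{\alpha\mu}\big)$ |
| $\tau\ge2$, quadratic, zero-sum or potential | $O((1+q)\kappa)$ | $O(\kappa)$ |

## 2 Multiplayer Federated Learning: Setting and Related Work

### 2.1 Definition and standing assumptions

Player $i\in[n]$ chooses $x^i\in\mathbb R^{d_i}$ to minimize $f_i(x^i;x^{-i})$. We write $\nabla f_i$ for the gradient in $x^i$, and set $F(\mathbf x)=(\nabla f_i(x^i;x^{-i}))_{i\in[n]}$. An equilibrium $\mathbf x_\star$ satisfies $F(\mathbf x_\star)=0$. The assumptions of [1] are the following.

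- **(CVX), (SM).** Each $f_i(\cdot\,;x^{-i})$ is convex and $L$-smooth.
- **(BV).** Player $i$ has unbiased stochastic gradients of variance at most $\sigma_i^2$. We put $\sigma^2=\sum_i\sigma_i^2$.
- **(QSM).** $\langle F(\mathbf x),\mathbf x-\mathbf x_\star\rangle\ge\mu\|\mathbf x-\mathbf x_\star\|^2$.
- **(SCO).** $\langle F(\mathbf x),\mathbf x-\mathbf x_\star\rangle\ge\|F(\mathbf x)\|^2/\ell$.

Our hard games satisfy the stronger condition of strong monotonicity and cocoercivity.

- **(SMC).** $\langle F(\mathbf x)-F(\mathbf y),\mathbf x-\mathbf y\rangle\ge\max\{\mu\|\mathbf x-\mathbf y\|^2,\ \|F(\mathbf x)-F(\mathbf y)\|^2/\ell\}$ for all $\mathbf x,\mathbf y$.

This implies (CVX), (QSM) and (SCO), and it implies (SM) with some $L\le\ell$.

### 2.2 Comparison with closely related results

**Local steps in games.** The case $\tau=1$ is gradient descent-ascent, analyzed under (QSM) and (SCO) in [4]. Zindari et al. [5] study the same local update as [1] and show gains in weakly coupled games. For strongly monotone $M$-Lipschitz games they already obtain logarithmically many rounds in the stochastic setting, with prefactor $(M/\mu)^2$. Under (SMC) that prefactor can be $\kappa^2$. Our stochastic bound needs neither monotonicity nor Lipschitz continuity across players.

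Luo, Rodomanov and Stich [6] add an extragradient-type correction to decoupled local solves. They prove communication optimality among gradient-span methods for saddle problems. Lower bounds for a whole class of methods do not separate $\tau=1$ from $\tau=2$, and we know of no earlier lower bound that does. Dynamics with exact best responses are treated in [7, 8].

**Local steps in classical FL.** Local SGD behaves well on quadratics but can lose to minibatching in general [9]; see [10] for recent bounds under heterogeneity. In our examples there is no noise, and the equilibrium is a fixed point of every round. Separate local and server step-sizes are used in [11]. The view of local updates on quadratics as a preconditioner appears in [12].

**Techniques.** Absorbing a fixed preconditioner into the norm is the classical stability argument of Arrow and McManus [13]. The use of $\|F\|^2$ as a potential for cocoercive operators follows [14]. The rotating curvature axes of our hard game are in the spirit of the Markus–Yamabe example [15].

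## 3 PEARL-SGD: Matching Upper and Lower Bounds

### 3.1 Algorithm and assumptions

> **Algorithm 1 (PEARL-SGD with server step-size $\alpha\ge1$).** For $t=0,\dots,R-1$:
> 1. The server broadcasts $\mathbf x_t$.
> 2. Each player sets $u_0^i=x_t^i$ and computes $u^i_{j+1}=u^i_j-\gamma g^i_j$ for $j<\tau$. Here $g_j^i$ is a stochastic gradient of $f_i(\cdot\,;x_t^{-i})$ at $u^i_j$.
> 3. The server sets $\mathbf x_{t+1}=\mathbf x_t+\alpha(\mathbf u_\tau-\mathbf x_t)$.

The algorithm of [1] has $\alpha=1$. We call $h=\gamma\tau$ the *local horizon*. In PEARL-Prox [3], step 2 is replaced by minimization of $f_i(u;x_t^{-i})+\|u-x_t^i\|^2/(2h)$ over $u$.

We use two further parameters. Neither restricts the class of games.

**Assumption 3.1 (Curvature variation, CV).** There are symmetric matrices $0\preceq\mathbf H_i\preceq L\mathbf I$ and a number $\delta\in[0,L]$ such that $u\mapsto\nabla f_i(u;x^{-i})-\mathbf H_iu$ is $\delta$-Lipschitz for all $i$ and $x^{-i}$.

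Under (SM) this holds with $\mathbf H_i=0$ and $\delta=L$. Quadratic games have $\delta=0$.

**Assumption 3.2 (Unilateral curvature, UC).** For all $\mathbf x,\mathbf y$,
$$\sum_i\big[f_i(y^i;x^{-i})-f_i(\mathbf x)\big]-\langle F(\mathbf x),\mathbf y-\mathbf x\rangle\le\rho\,\langle F(\mathbf y)-F(\mathbf x),\mathbf y-\mathbf x\rangle .$$

Under (SM) and (SMC) this holds with $\rho=L/(2\mu)$. It compares the curvature that players meet when moving alone with the curvature they meet when moving together.

### 3.2 Round complexity: Deterministic setup

Define
$$K_\alpha=\kappa+\frac{\delta\sqrt\kappa}{\alpha\mu},\qquad h_\alpha=\frac1{10(\alpha\ell+L+\delta\sqrt\kappa)}.$$

**Theorem 3.3.** Assume (SM), (QSM), (SCO) and (CV). If $h\le h_\alpha$, then Algorithm 1 with exact gradients satisfies
$$\|\mathbf x_R-\mathbf x_\star\|^2\le2(1-\alpha\mu h)^R\|\mathbf x_0-\mathbf x_\star\|^2.$$

Compared with (1), the factor $\sqrt\kappa$ now multiplies $\delta$ instead of $L$. Our main result is that it cannot be removed.

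**Theorem 3.4.** There is a universal constant $C$ with the following property. Let $4\mu\le L\le\ell$, $0\le\delta\le L$ and $\alpha\ge1$. Then some $C^\infty$ two-player game on $\mathbb R^2\times\mathbb R^2$ satisfies (SMC), (SM) and (CV), has $\mathbf x_\star=0$, and behaves as follows.

For every $|z|\ge1$, $\tau\ge2$ and $0<\gamma\le2/L$, one round with exact gradients maps $(z,z)$ to a point $(z',z')$ such that

- **(a)** $|z'|\ge e^{-C/K_\alpha}|z|$;
- **(b)** $|z'|\ge|z|$ whenever $h\ge C/(\alpha\ell+\delta\sqrt\kappa)$.

Both statements also hold for a round of PEARL-Prox with any $h>0$.

The game does not depend on $\gamma$ or $\tau$. So (a) applies even when these are chosen afresh in each round, with full knowledge of the game. A constant step $\gamma>2/L$ already diverges on $f_i=\frac L2\|x^i\|^2$.

**Corollary 3.5.** Fix parameters as in Theorem 3.4, $\tau\ge2$ and $\varepsilon\le\frac12$. With the best step-size, the worst-case number of rounds needed for $\|\mathbf x_R-\mathbf x_\star\|\le\varepsilon\|\mathbf x_0-\mathbf x_\star\|$ is
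$$\Theta\big(K_\alpha\log\tfrac1\varepsilon\big).$$
This holds both under (QSM) and (SCO), and under (SMC).

*Proof.* For the upper bound, take $h=h_\alpha$ in Theorem 3.3 and use $L\le\ell$. For the lower bound, start from $|z|=1/\varepsilon$ and apply (a) until $|z|\le1$. ∎

**The price of a second step.** With $\delta=L$ and $\alpha=1$ we have $K_1=(1+q)\kappa$, which matches the guarantee of [1]. With $\tau=1$, $O(\kappa\log\frac1\varepsilon)$ rounds suffice [4]. A second local step can therefore cost a factor $\sqrt\kappa$.

**The remedy.** The rate $\kappa$ is restored exactly when $\alpha\gtrsim\delta/\sqrt{\ell\mu}$. Players should take short local runs, and the server should amplify the result.

### 3.3 Games that pay no price

Quadratic games are covered by $\delta=0$. We now allow the curvature to vary. Following [16], call a differentiable game *socially convex* if $\sum_if_i$ is convex and each $f_i$ is concave in $x^{-i}$. Two-player convex-concave zero-sum games are examples.

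**Theorem 3.6.** Assume (SMC) and (SM) with $L\le\ell$. Use exact gradients and $\alpha=1$.

- **(a)** Under (UC), if $h\le1/\big(8(\ell+\sqrt{\rho L\ell})\big)$, then $\|F(\mathbf x_R)\|^2\le(1-\mu h)^R\|F(\mathbf x_0)\|^2$.
- **(b)** Socially convex games satisfy (UC) with $\rho=1$.
- **(c)** If $F=\nabla\Pi$ and $h\le1/(8\ell)$, then $\Pi-\min\Pi$ contracts by the factor $1-\mu h$ in every round.
- **(d)** Let $L\ge4\mu$ and $1\le\rho\le L/\mu$. For every fixed $\gamma>0$ and $\tau\ge2$, some game satisfying these assumptions and (UC) needs $\Omega\big((\kappa+\sqrt{\rho L\ell}/\mu)\log\frac1\varepsilon\big)$ rounds.

Since $\mu\|\mathbf x-\mathbf x_\star\|\le\|F(\mathbf x)\|\le\ell\|\mathbf x-\mathbf x_\star\|$, parts (a) and (d) match for $\varepsilon\le1/\kappa$. For $L=\ell$, the complexity $\kappa\sqrt\rho$ interpolates between $\kappa$ and $\kappa^{3/2}$.

### 3.4 Convergence: Stochastic setup

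**Theorem 3.7.** Assume (SM), (BV), (QSM), (SCO) and (CV). If $h\le h_\alpha$, then
$$\mathbb E\|\mathbf x_R-\mathbf x_\star\|^2\le2(1-\alpha\mu h)^R\|\mathbf x_0-\mathbf x_\star\|^2+\Big(3\alpha+\frac{5h\delta^2}\mu\Big)\frac{\gamma\sigma^2}\mu .$$

At a fixed horizon, this neighborhood shrinks like $1/\tau$. The bounds in [1, Theorem 3.4] and [2] contain a term of order $h^2L\sigma^2/\mu$, which does not.

**Corollary 3.8.** Under the same assumptions, let $T\ge2$ and $R=\lceil2\log T/(\alpha\mu h_\alpha)\rceil$, and suppose $T\ge R$. With $\tau=\lfloor T/R\rfloor$ and $\gamma=h_\alpha/\tau$,
$$\mathbb E\|\mathbf x_R-\mathbf x_\star\|^2\le\frac{2\|\mathbf x_0-\mathbf x_\star\|^2}{T^2}+\Big(18+\frac{3\delta}{\alpha\sqrt{\ell\mu}}\Big)\frac{\sigma^2\log T}{\mu^2T}.$$

**Reduction of communication.** For $\alpha=1$, this gives the accuracy of [1, Corollary 3.5] in $O((1+q)\kappa\log T)$ rounds, in place of order $\sqrt T$. For $\alpha=1+q$, the factor $1+q$ disappears from both the rounds and the error. The method then matches minibatch gradient descent-ascent.

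## 4 Worked Examples

The examples below are computed exactly and use no simulation.

### 4.1 Quadratic games and robot control

Both experimental problems of [1] are quadratic, so $\delta=0$. Theorem 3.3 allows $\gamma\tau$ of order $1/\ell$, whatever the value of $q$. Experiments with fixed $(\gamma,\tau)$ on quadratic games therefore cannot reveal the slowdown.

### 4.2 Two local steps in closed form

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. Put $w=x-y$. Define the symmetric real-linear map $D(y)w=\mathrm i\delta(y/\bar y)\bar w$, of norm $\delta$, with $D(0)=0$. Consider the symmetric game with
$$f_1(x;y)=\tfrac\mu2|x|^2+\omega\langle\mathrm iy,x\rangle+\tfrac{3\delta}2|w|^2+\tfrac12\langle D(y)w,w\rangle .$$

Since $D(y)y=\mathrm i\delta y$, we get
$$\langle F(\mathbf x),\mathbf x\rangle=\mu\|\mathbf x\|^2+3\delta|w|^2+\langle(D(x)+D(y))w,w\rangle\ge\mu\|\mathbf x\|^2+\delta|w|^2.$$
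Also $\|F(\mathbf x)\|\le\sqrt{\mu^2+\omega^2}\,\|\mathbf x\|+4\sqrt2\,\delta|w|$. By Cauchy–Schwarz, the assumptions of [1] hold with $L=\mu+4\delta$ and $\ell=\mu+\omega^2/\mu+32\delta$.

Two local steps map $(z,z)$ to $(\lambda z,\lambda z)$, where
$$\operatorname{Re}\lambda=1-2\gamma\mu+\gamma^2\big(\mu^2+3\delta\mu+\delta\omega\big)\ge1-\frac{\mu^2}{\delta\omega}.$$
Take $\mu=1$ and $\omega=\sqrt\delta$. Then $\kappa=33\delta+1$, while $|\lambda|\ge1-\delta^{-3/2}$ for every $\gamma>0$.

The first step is almost tangent to the circle through $z$. Tilted curvature bends the second step outward, and the tilt rotates with the opponent's action. This game is discontinuous at $y=0$ when $x\neq0$. The proof of Theorem 3.4 makes the mechanism smooth and monotone.

## 5 Conclusion

The step-size restriction of PEARL-SGD reflects a real instability, caused by rotation combined with varying curvature. We determined its cost up to constants and identified games and server rules that avoid it.

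Our lower bound uses parameters common to both players. It does not cover schedules that include steps longer than $2/L$. We also do not know whether the term $h\delta^2/\mu$ in Theorem 3.7 is necessary.

# Supplementary Material

## A Omitted proofs

### A.1 Key ideas and proof outline

A round acts like one gradient step with a block-diagonal preconditioner. For the upper bound, we absorb the constant part of this preconditioner into the norm, so that only $\delta$ causes an error.

For the lower bound, we place tilted curvature in a thin cone around the diagonal $x=y$. The cone is thin enough to preserve strong monotonicity. A local run that stays inside it is pushed outward. A run that leaves it has travelled so far tangentially that its distance from the equilibrium has grown anyway.

### A.2 Proof of Theorems 3.3 and 3.7

Theorem 3.3 is the case $\sigma=0$ of Theorem 3.7. Condition on the starting point $\mathbf x$ of a round, and write
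$$\mathbf e=\mathbf x-\mathbf x_\star,\qquad F=F(\mathbf x),\qquad Q=\langle F,\mathbf e\rangle,\qquad s=\sigma\sqrt{\gamma h}.$$
By (QSM) and (SCO), $\|\mathbf e\|^2\le Q/\mu$ and $\|F\|^2\le\ell Q$. Note also that $hL\le\frac1{10}$.

Let $\mathbf y_j=\mathbf u_j-\mathbf x$ and $G(\mathbf y)=(\nabla f_i(x^i+y^i;x^{-i}))_i$. Then $\mathbf y_{j+1}=\mathbf y_j-\gamma(G(\mathbf y_j)+\xi_j)$, where the $\xi_j$ are martingale differences with conditional variance at most $\sigma^2$.

**Size of the local run.** Put $Y=\max_{j\le\tau}(\mathbb E\|\mathbf y_j\|^2)^{1/2}$. Sum the recursion and use $\|G(\mathbf y)-F\|\le L\|\mathbf y\|$. This gives $Y\le h\|F\|+hLY+s$, so
$$Y\le\tfrac{10}9(h\|F\|+s).$$

**The preconditioner.** Let $\mathbf H=\operatorname{diag}(\mathbf H_i)$. By (CV), $G(\mathbf y)=F+\mathbf H\mathbf y+N(\mathbf y)$ with $\|N(\mathbf y)\|\le\delta\|\mathbf y\|$. Hence
$$\mathbb E\,\mathbf y_\tau=-\mathbf PF-\mathbf b,\qquad\mathbf P=\gamma\sum_{j<\tau}(\mathbf I-\gamma\mathbf H)^j,\qquad\|\mathbf b\|\le h\delta Y.$$
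Since $\frac9{10}h\mathbf I\preceq\mathbf P\preceq h\mathbf I$, the matrix $\mathbf W=h\mathbf P^{-1}$ satisfies $\mathbf I\preceq\mathbf W\preceq\frac{10}9\mathbf I$. It is the same in every round.

**Descent.** Define $V(\mathbf x)=\langle\mathbf e,\mathbf W\mathbf e\rangle$. For $\mathbf x^+=\mathbf x+\alpha\mathbf y_\tau$,
$$\mathbb EV(\mathbf x^+)\le V(\mathbf x)-2\alpha hQ+2\alpha\|\mathbf b\|\|\mathbf W\mathbf e\|+\tfrac{10}9\alpha^2Y^2.$$
Using $\|F\|\|\mathbf e\|\le\sqrt\kappa\,Q$ and Young's inequality,
$$2\|\mathbf b\|\|\mathbf W\mathbf e\|\le3h\delta\big(h\sqrt\kappa\,Q+s\sqrt{Q/\mu}\big)\le3h^2\delta\sqrt\kappa\,Q+\tfrac12hQ+5h\delta^2s^2/\mu .$$
Also $\frac{10}9Y^2\le3(h^2\ell Q+s^2)$. Therefore
$$\mathbb EV(\mathbf x^+)\le V(\mathbf x)-\alpha hQ\big(\tfrac32-3h(\alpha\ell+\delta\sqrt\kappa)\big)+\alpha s^2\big(3\alpha+5h\delta^2/\mu\big).$$

The first bracket is at least $\frac65$, and $Q\ge\frac9{10}\mu V(\mathbf x)$. Thus
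$$\mathbb EV(\mathbf x^+)\le(1-\alpha\mu h)V(\mathbf x)+\alpha h\gamma\sigma^2\big(3\alpha+5h\delta^2/\mu\big).$$
Unrolling this recursion proves the theorem. ∎

### A.3 Proof of Corollary 3.8

The choice of $R$ gives $(1-\alpha\mu h_\alpha)^R\le T^{-2}$ and $R\le3\log T/(\alpha\mu h_\alpha)$. Since $\tau\ge T/(2R)$, we have $\alpha\gamma\le6\log T/(\mu T)$. Finally, $5h_\alpha\delta^2/\mu\le\delta/(2\sqrt{\ell\mu})$. Substitute these bounds into Theorem 3.7. ∎

### A.4 The hard game

We again identify $\mathbb R^2$ with $\mathbb C$. Fix two $C^\infty$ functions:

- an odd function $\varphi$, with $\varphi(t)=t$ on $[0,1]$, $\varphi\ge0$ on $[0,\infty)$, and $\varphi=0$ on $[2,\infty)$;
- a function $\chi$, with $\chi=0$ on $[0,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$.

For $u,s\in\mathbb C$ define
$$U(a+\mathrm ib)=\varphi(a)\varphi(b),\qquad\Psi_0(u,s)=|s|^2U(u/s),\qquad\Psi(u,s)=\chi(|s|)\Psi_0(u,s),$$
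with $\Psi_0(u,0)=0$.

The function $\Psi_0$ vanishes where $|u|\ge2\sqrt2|s|$. So it is smooth away from the origin, and it is homogeneous of degree two. The function $\Psi$ is smooth everywhere and differs from $\Psi_0$ only on a bounded set. Hence $\|\nabla^2\Psi\|\le C_0$ for a constant $C_0$.

For $s\ne0$, both $\Psi_0$ and $\nabla_u\Psi_0$ vanish at $u=0$. By Taylor's theorem there is $C_1\ge2$ such that, for $|u|\le4$ and $|s-1|\le\frac13$,
$$|\nabla_u\Psi_0(u,s)-\nabla_u\Psi_0(u,1)|\le C_1|u||s-1|,\qquad|\nabla_s\Psi_0(u,s)|\le C_1|u|^2.\tag{2}$$

Set $\theta=\min\{\frac1{32C_0},\frac1{256C_1}\}$, a universal constant. Let $m,\Lambda,\omega>0$ satisfy
$$\eta:=\sqrt{32m/\Lambda}\le\frac1{3C_1},\qquad\omega\ge30m.\tag{3}$$
In particular $\eta\le\frac16$. The game is
$$f_1=\Phi+\omega\langle\mathrm iy,x\rangle,\qquad f_2=\Phi-\omega\langle\mathrm iy,x\rangle,$$
$$\Phi(x,y)=\frac m2(|x|^2+|y|^2)+\frac{\Lambda-m}2|x-y|^2+\theta\Lambda\eta^2\,\Psi\Big(\frac{x-y}\eta,\frac{x+y}2\Big).$$
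It is a common-interest game plus a bilinear zero-sum game, and $F(0)=0$. It is symmetric in the two players, because $U$ is even and $-\langle\mathrm iy,x\rangle=\langle\mathrm ix,y\rangle$.

**Lemma A.1.** The game satisfies (SMC) with constants $m/2$ and $6\Lambda+4\omega^2/m$. Each player's Hessian in its own action is within $\Lambda/16$ of $\Lambda\mathbf I$ in operator norm.

*Proof.* In a direction $\mathbf v=(v_1,v_2)$, the second derivative of the last term of $\Phi$ has absolute value at most
$$\theta\Lambda C_0\Big(|v_1-v_2|^2+\frac{\eta^2}4|v_1+v_2|^2\Big)\le\frac\Lambda{32}|v_1-v_2|^2+\frac m2\|\mathbf v\|^2.$$
By (3), $m\le\Lambda/16$. It follows that $\frac m2\mathbf I\preceq\nabla^2\Phi\preceq3\Lambda\mathbf I$. Taking $v_2=0$ or $v_1=0$ gives the claim about own Hessians.

The Jacobian $J$ of $F$ is $\nabla^2\Phi$ plus a skew matrix of norm $\omega$. Therefore $\langle J\mathbf v,\mathbf v\rangle\ge\frac m2\|\mathbf v\|^2$, and
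$$\|J\mathbf v\|^2\le2\|\nabla^2\Phi\,\mathbf v\|^2+2\omega^2\|\mathbf v\|^2\le(6\Lambda+4\omega^2/m)\langle J\mathbf v,\mathbf v\rangle.$$
Integrating along segments and applying Jensen's inequality gives (SMC). ∎

**Reduction to the point $(1,1)$.** If $|y|\ge1$ and $|x+y|<1$, then $|x-y|>1$, so $\Psi_0$ vanishes at the corresponding argument. Thus $\chi$ has no effect on $f_1(\cdot\,;y)$ when $|y|\ge1$. Without $\chi$, we have $f_1(zx;zy)=|z|^2f_1(x;y)$.

Consequently, for $|z|\ge1$, a round maps $(z,z)$ to $(\lambda z,\lambda z)$ with
$$\lambda=1+\alpha w_*,$$
where $w_*$ is player 1's displacement in a local run from $(1,1)$.

Put $\psi(w)=\eta^2\Psi_0(w/\eta,1+w/2)$. Then
$$\nabla f_1(1+w;1)=m+\mathrm i\omega+\Lambda w+\theta\Lambda\nabla\psi(w),\qquad\theta|\nabla\psi(w)|\le|w|/16.\tag{4}$$
The inequality follows from Lemma A.1 and $\nabla\psi(0)=0$.

**Lemma A.2 (radial force).** For $w=a+\mathrm ib$,
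$$\partial_a\psi(w)=\eta\,\varphi'(a/\eta)\varphi(b/\eta)+E(w),$$
where $|E(w)|\le C_1|w|^2$ for $|w|\le4\eta$, and $E(w)=0$ otherwise.

*Proof.* If $|w|\ge4\eta$, then $|w|\ge3\eta|1+w/2|$. So $\psi$ vanishes near $w$, and the displayed product vanishes too.

Otherwise, the chain rule gives $\nabla\psi=\eta\nabla_u\Psi_0+\frac{\eta^2}2\nabla_s\Psi_0$, evaluated at $(w/\eta,1+w/2)$. Apply (2) and $\Psi_0(\cdot,1)=U$. ∎

**Lemma A.3 (one round).** For local gradient steps with $\tau\ge2$ and $\gamma\Lambda\le1$, put $p=(1-(1-\gamma\Lambda)^\tau)/\Lambda$. For a proximal round, put $p=h/(1+h\Lambda)$. In both cases $\frac12\min\{h,1/\Lambda\}\le p\le1/\Lambda$, and
$$|\lambda|\ge\min\Big\{1,\ 1-\alpha mp+\frac{\alpha\theta\Lambda\omega}{18}p^2\Big\}.$$

*Proof.* The bounds on $p$ follow from $0\le(1-\gamma\Lambda)^\tau\le e^{-h\Lambda}$ in the first case, and are immediate in the second.

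*Step 1: the local trajectory.* Consider gradient steps, with displacements $w_0=0,w_1,\dots,w_\tau=w_*$. Put $r=1-\gamma\Lambda$ and $p_j=\gamma\sum_{k<j}r^k$, so that $p_\tau=p$. By (4),
$$w_j=-p_j(m+\mathrm i\omega)-\theta\Lambda\sum_{k<j}\gamma r^{j-1-k}\nabla\psi(w_k).$$
The $p_j$ are nondecreasing and $\Lambda p_j\le1$. By induction, $|w_j|\le\frac{16}{15}p_j|m+\mathrm i\omega|$, and the last term has modulus at most $\frac1{15}p_j|m+\mathrm i\omega|$. Since $\omega\ge30m$,
$$|w_j+\mathrm i\omega p_j|\le\omega p_j/8\qquad(0\le j\le\tau).\tag{5}$$

With $c_k=\gamma r^{\tau-1-k}$ for $k<\tau$, we have
$$\operatorname{Re}w_*=-mp-\theta\Lambda\sum_kc_k\,\partial_a\psi(w_k),\qquad\sum_kc_k=p,\qquad\sum_kc_kp_k\ge\frac{p^2}9.\tag{6}$$
To see the last inequality, write the sum as $\gamma^2\sum r^{j+l}$ over $j,l\ge0$ with $j+l\le\tau-2$. This is at least $p_{\lfloor\tau/2\rfloor}^2$, and $p_{\lfloor\tau/2\rfloor}\ge p/3$. This is the only use of $\tau\ge2$.

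For a proximal round, the optimality condition is $w_*=-p(m+\mathrm i\omega)-\theta\Lambda p\nabla\psi(w_*)$. The same estimates give (5) and (6) with a single term, in which $w_k=w_*$ and $c_k=p_k=p$.

*Step 2: the sign of the force.* Write $w_k=a_k+\mathrm ib_k$. By (5), $b_k\le-\frac78\omega p_k$ and $|a_k|\le|b_k|/7$. So either $\varphi(b_k/\eta)=0$, or $|a_k|\le\eta$ and $\varphi'(a_k/\eta)=1$. In both cases Lemma A.2 gives
$$\partial_a\psi(w_k)=\eta\varphi(b_k/\eta)+E(w_k),\qquad\varphi(b_k/\eta)\le0.\tag{7}$$

*Step 3: long runs.* Suppose $\omega p\ge\eta/2$. By (6), (7) and $|E|\le16C_1\eta^2$,
$$\operatorname{Re}w_*\ge-\frac m\Lambda-16\theta C_1\eta^2\ge-\frac3{32}\eta^2.$$
By (5), $(\operatorname{Im}w_*)^2\ge\frac{49}{256}\eta^2$. Since $\alpha\ge1$,
$$|\lambda|^2\ge1+\alpha\big(2\operatorname{Re}w_*+(\operatorname{Im}w_*)^2\big)\ge1.$$

*Step 4: short runs.* Suppose $\omega p<\eta/2$. Then $|w_k|\le\frac98\omega p_k<\eta$ for every $k$. By (7) and (3),
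$$\partial_a\psi(w_k)\le b_k+C_1\eta|w_k|\le-\tfrac78\omega p_k+\tfrac38\omega p_k=-\tfrac12\omega p_k.$$
Now (6) gives $\operatorname{Re}w_*\ge-mp+\theta\Lambda\omega p^2/18$. Finally, $|\lambda|\ge1+\alpha\operatorname{Re}w_*$. ∎

### A.5 Proof of Theorem 3.4

Let $C_*\ge1$ be a sufficiently large universal constant.

**Case 1: $\delta\sqrt\kappa\le C_*\alpha\ell$.** Here $K_\alpha\le(1+C_*)\kappa$. Use the quadratic game
$$f_1=\tfrac\mu2|x|^2+\omega\langle\mathrm iy,x\rangle,\qquad f_2=\tfrac\mu2|y|^2+\omega\langle\mathrm ix,y\rangle,\qquad\omega^2=\mu(\ell-\mu).\tag{8}$$
It satisfies (SMC), (SM) and (CV).

A round multiplies $(z,z)$ by $\lambda=1-\alpha p(\mu+\mathrm i\omega)$, where $p$ is as in Lemma A.3 with $\mu$ in place of $\Lambda$. Thus
$$|\lambda|^2=1-2\mu\alpha p+\mu\ell(\alpha p)^2\ge1-1/\kappa.$$
Since $\kappa\ge4$, this proves (a). The calculation also applies to $\tau=1$, which gives the lower bound in the first row of Table 1.

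Moreover, $|\lambda|\ge1$ when $\alpha p\ge2/\ell$. Since $p\ge\frac12\min\{h,1/\mu\}$, this holds whenever $h\ge4/(\alpha\ell)$. This proves (b).

**Case 2: $\delta\sqrt\kappa>C_*\alpha\ell$.** Since $\delta\le\ell$, we have $\sqrt\kappa>C_*$. Also $\delta/\mu>C_*\sqrt\kappa>C_*^2$. Use the game of Section A.4 with
$$m=2\mu,\qquad\Lambda=\delta/12,\qquad\omega=\tfrac12\sqrt{\ell\mu}.$$
For large $C_*$, condition (3) holds. Lemma A.1 gives (SMC), because $6\Lambda+4\omega^2/m=\delta/2+\ell/2\le\ell$. It also gives (SM), and (CV) with $\mathbf H_i=\Lambda\mathbf I$. The condition $\gamma\le2/L$ implies $\gamma\Lambda\le1$.

Minimizing the bound of Lemma A.3 over $p$ gives
$$|\lambda|\ge1-\frac{9\alpha m^2}{2\theta\Lambda\omega}=1-\frac{432}\theta\cdot\frac{\alpha\mu}{\delta\sqrt\kappa}.$$
The subtracted term is at most $\frac12$ for large $C_*$. It is $O(1/K_\alpha)$, because $K_\alpha\le2\delta\sqrt\kappa/(\alpha\mu)$. This proves (a).

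Lemma A.3 also gives $|\lambda|\ge1$ as soon as
$$p\ge\frac{18m}{\theta\Lambda\omega}=\frac{864}{\theta\delta\sqrt\kappa}.$$
We have $p\ge\frac12\min\{h,12/\delta\}$, and we may assume $\sqrt\kappa\ge144/\theta$. So it suffices that $h\ge1728/(\theta\delta\sqrt\kappa)$. Since $\alpha\ell+\delta\sqrt\kappa\le2\delta\sqrt\kappa$, this proves (b). ∎

### A.6 Proof of Theorem 3.6

Fix the starting point $\mathbf x$ of a round, write $F=F(\mathbf x)$, and define
$$B(\mathbf y)=\sum_i\big[f_i(x^i+y^i;x^{-i})-f_i(\mathbf x)\big]-\langle F,\mathbf y\rangle.$$
This function is convex and $L$-smooth, with minimum $B(0)=0$. Hence $\|\nabla B\|^2\le2LB$.

The local displacements satisfy $\mathbf y_{j+1}=\mathbf y_j-\gamma(F+\nabla B(\mathbf y_j))$. Put $D=\max_{j\le\tau}\|\nabla B(\mathbf y_j)\|$. In parts (a) and (c) we have $hL\le\frac18$, and $D\le hL(\|F\|+D)$. Therefore
$$\mathbf y_\tau=-h(F+\mathbf d),\qquad\|\mathbf d\|\le D\le\|F\|/7.\tag{9}$$

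**(a)** Let $\Delta=F(\mathbf x+\mathbf y_\tau)-F$ and $A=\langle\Delta,\mathbf y_\tau\rangle$.

Since $\|\mathbf y_j+j\gamma F\|\le j\gamma D$, the point $\mathbf y_j$ lies within $2hD$ of $\frac j\tau\mathbf y_\tau$. By convexity and (UC), $B(\frac j\tau\mathbf y_\tau)\le B(\mathbf y_\tau)\le\rho A$. Thus $D\le\sqrt{2L\rho A}+2hLD$, which gives $D\le2\sqrt{\rho LA}$.

By (SMC), $\|\Delta\|^2\le\ell A$. Using (9),
$$\|F+\Delta\|^2-\|F\|^2=-\frac{2A}h-2\langle\mathbf d,\Delta\rangle+\|\Delta\|^2\le-A\Big(\frac2h-4\sqrt{\rho L\ell}-\ell\Big)\le-\frac{3A}{2h}.$$
Finally, $A\ge\mu\|\mathbf y_\tau\|^2\ge\frac{36}{49}\mu h^2\|F\|^2$. So the right side is at most $-\mu h\|F\|^2$.

**(b)** Let $S=\sum_if_i$, and let $\operatorname{grad}S$ be its full gradient. Bound each $f_i(y^i;x^{-i})$ by its tangent at $\mathbf y$ in the variables $x^{-i}$, and sum over $i$. Convexity of $S$ then gives
$$\sum_if_i(y^i;x^{-i})\le S(\mathbf y)+\langle\operatorname{grad}S(\mathbf y)-F(\mathbf y),\mathbf x-\mathbf y\rangle\le S(\mathbf x)+\langle F(\mathbf y),\mathbf y-\mathbf x\rangle.$$
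This is (UC) with $\rho=1$.

**(c)** The potential is $\ell$-smooth and $\mu$-strongly convex. By (9),
$$\Pi(\mathbf x+\mathbf y_\tau)\le\Pi(\mathbf x)-\big(\tfrac67-\tfrac4{49}\big)h\|F\|^2.$$
Now use $\|F\|^2\ge2\mu(\Pi(\mathbf x)-\min\Pi)$.

**(d)** The games $f_i=\frac L2\|x^i\|^2$, $f_i=\frac\mu2\|x^i\|^2$ and (8) all satisfy (UC) with constant $\frac12$. The first diverges if $\gamma>2/L$, so assume $\gamma\le2/L$.

Put $M=\ell+\sqrt{\rho L\ell}$, and let $C$ be the constant of Theorem 3.4. If $\rho<4$ or $M\le2C\mu$, then $M/\mu=O(\kappa)$, and the game (8) gives the bound. Otherwise there are two cases.

- Suppose $h\ge C/M$. Apply Theorem 3.4(b) with $\delta=L$, and with $\mu'=L/\rho\ge\mu$ in place of $\mu$. Its threshold is $C/M$, so the iterates do not converge. That game satisfies (UC) with constant $L/(2\mu')\le\rho$.
- Suppose $h<C/M$. On $f_i=\frac\mu2\|x^i\|^2$, each round multiplies the error by $(1-\gamma\mu)^\tau\ge1-\mu h\ge e^{-2C\mu/M}$.

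In both cases $\Omega\big(\frac M\mu\log\frac1\varepsilon\big)$ rounds are necessary. ∎
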